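# On the Exact Solution of the Dating Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dating Problem of Standley and Roytman, a man receives noisy interval estimates of the uniformly distributed qualities of the women he dates, and must find a woman whose quality is certainly at least $Q=1-\varepsilon$. The least expected number of dates was known to lie between $\Omega(\frac1\varepsilon)$ and $O(\frac1\varepsilon\log\frac1\varepsilon)$. We determine it exactly. For every $0<Q<1$ it is the unique positive root $V$ of
$$1+\varepsilon V+\varepsilon V^2=7e^{\varepsilon V-2},$$
and an explicit strategy attains it. In particular $V\sim\frac1\varepsilon\ln\frac1\varepsilon$ as $\varepsilon\to0$, which proves the conjecture of Standley and Roytman with the sharp constant. We also find the optimal strategy, in terms of one first-order differential equation, for any continuous positive density of qualities and for women who may refuse a proposal, under a unimodality condition on the chance of acceptance. Finally, in the original model, success with probability $p$ in place of certainty costs $(1+o(1))\frac p\varepsilon\ln\frac p\varepsilon$ dates as $p/\varepsilon\to\infty$.

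## Introduction

The Dating Problem [6] is played by a man who can meet as many women as he likes. Their qualities are hidden, independent and uniform on $[0,1]$. A date with a woman of quality $q$ shows him an interval $[s,s+1]$, where $s$ is drawn afresh and uniformly from $[q-1,q]$. We call the intersection of $[0,1]$ with all the intervals shown by one woman *her interval*, and write it as $[a,b]$. A target $Q\in(0,1)$ is given, and he may propose only to a woman whose quality is certain to reach it, that is, one with $a\ge Q$. He wants to minimize the expectation of the number $X$ of dates before the proposal. Throughout, $W$ is the number of women he meets, and
$$\varepsilon=1-Q,\qquad L=\ln(1/\varepsilon).$$

Standley and Roytman proved that $E[X]=\Omega(1/\varepsilon)$ for every strategy and gave a strategy with $E[X]=O(L/\varepsilon)$. They conjectured that theirs is optimal up to a constant factor. We know of no later work that narrows this gap. Theorem 1 closes it by finding the exact optimum for every $Q$. All our lower bounds hold even if the man may randomize and may return to women he has set aside. A game that never ends is assigned infinite cost.

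Standley and Roytman also asked what happens when a woman may refuse, and noted that their model leaves out pre-screening. We treat both in an *extended problem*, which has three changes.

- Qualities have a continuous positive density $f$ on $[0,1]$.
- A woman of quality $q$ accepts a proposal with probability $\alpha(q)$, independently of everything else, where $\alpha$ is continuous. Proposals are free but still require $a\ge Q$. A woman who refuses leaves for good, and the first acceptance ends the game.
- Meeting a new woman costs $c\ge0$, so the man minimizes $E[X+cW]$.

For the extended problem we always assume:

**(U)** For some $y^*\in(0,\varepsilon]$, the function $\phi(y)=y\,\alpha(Q+y)$ is strictly increasing on $[0,y^*]$ and strictly decreasing on $[y^*,\varepsilon]$.

For example, (U) holds for $\alpha(q)=(1-q)^\gamma$ with $\gamma\ge0$. The original problem is the case $f\equiv\alpha\equiv1$, $c=0$. Theorem 2 solves the extended problem. Theorem 3 returns to the original one and drops the demand for certainty.

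The closest work on exactly optimal search concerns candidates of just two types, good and bad. It includes Lai, Poor, Xin and Georgiadis [5], Chandrasekaran and Karp [1], and Katehakis, Ross and Zhao [4]. There the state of a candidate is a single posterior probability. Here it is an interval, so the rejection boundary is a curve in the plane. Sequential estimation from a single source with our uniform noise goes back to Wald [7].

Our way of proving optimality comes from the theory of Gittins indices [3]. We put a prize on success that makes each candidate a fair game, as in Weber [8] and Dumitriu, Tetali and Winkler [2], and we add the resulting values over the candidates, as in [4]. That theory does not provide the values or the boundary, and finding them is our main contribution. The proofs use no results from these papers.

## Strategy

The strategy of [6] has two thresholds. For a fixed margin $d\in(0,\varepsilon]$, the man proposes once $a\ge Q$ and rejects once $b<Q+d$. The decision to reject thus ignores $a$. Yet a woman whose lower endpoint is already near $Q$ is cheaper to finish evaluating, and she should be granted a smaller margin.

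Our strategy lets the margin depend on $a$. For a woman with $a<Q<b$, put
$$x=Q-a,\qquad y=b-Q.$$
In the original problem, let $V$ be the positive root of
$$1+\varepsilon V+\varepsilon V^2=7e^{\varepsilon V-2}.\tag{1}$$
The man proposes if $a\ge Q$ and rejects if $b\le Q$. In the remaining case he dates her again if
$$1+Vy+V^2y(x+y)\le 7e^{Vy-2},\tag{2}$$
and rejects her if not. He never returns to a rejected woman.

This rule is a special case of one for the extended problem. Given $V>0$, write
$$\beta(y)=f(Q+y)\Big(V\alpha(Q+y)-\frac1y\Big),\qquad 0<y\le\varepsilon .$$
A *boundary* consists of numbers $V>0$ and $0<y_0<y_1\le\varepsilon$, and a $C^1$ function $h:[y_0,y_1]\to[0,Q]$, such that

- **(B1)** $\int_0^{y_0}y\beta(y)\,dy=0$, and $\beta>0$ on $[y_0,y_1)$;
- **(B2)** $f(Q-h(y))\,h'(y)=(y+h(y))\,\beta(y)$, with $h(y_0)=0$ and $h(y_1)=Q$;
- **(B3)** $\int_{y_1}^{\varepsilon}\beta(y)\,dy=c$.

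Such an $h$ is strictly increasing. Let $k:[0,Q]\to[y_0,y_1]$ be its inverse. The *boundary strategy* proposes if $a\ge Q$, dates the current woman if $a<Q<b$ and $y\ge k(x)$, and rejects her otherwise. A new woman has $y=\varepsilon\ge k(Q)$, so she always gets a first date.

## Analysis

We first describe what a date does. Almost surely, exactly one endpoint $u$ of $[s,s+1]$ lies in $[0,1]$. Whatever $q$ is, $u$ is uniform on $[0,1]$. It is the left endpoint when $u<q$ and the right endpoint when $u>q$. A date is therefore a comparison of $q$ with an independent uniform point $u$.

Consequently, as a function of the qualities, the likelihood of the dates so far is proportional to the indicator that every woman's quality lies in her interval. The man's own choices contribute a factor that does not depend on the qualities, and a refusal contributes a factor involving only the woman who left. So, given the history, a woman still in the game with interval $[a,b]$ has quality density $f/m(a,b)$ on $[a,b]$, where
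$$m(a,b)=\int_a^b f(q)\,dq .$$
The next date with her has three possible outcomes:

| | $u\notin(a,b)$ | $a<u<q$ | $q<u<b$ |
|---|---|---|---|
| New interval | $[a,b]$ | $[u,b]$ | $[a,u]$ |
| Probability | $1-(b-a)$ | $\frac{m(u,b)}{m(a,b)}\,du$ | $\frac{m(a,u)}{m(a,b)}\,du$ |

Let $g$ be a nonnegative measurable function of intervals, and call $\Phi=g/m$ the *potential* of a woman. By the table, one date changes her potential in expectation by
$$\frac{\Delta g(a,b)}{m(a,b)},\qquad\text{where}\quad \Delta g(a,b)=\int_a^b\big[g(a,u)+g(u,b)-g(a,b)\big]\,du .\tag{3}$$

Given a boundary, we choose
$$g(a,b)=\begin{cases}V\int_a^b\alpha(q)f(q)\,dq,& a\ge Q,\\[2pt] \int_{k(x)}^{y}\beta(t)\,dt,& a<Q<b\text{ and }y\ge k(x),\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{4}$$
The three cases are those in which the boundary strategy proposes, dates and rejects. The next lemma says that no date gains more than one unit of potential in expectation, and that every date made by the boundary strategy gains exactly one.

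**Lemma 1:** For any boundary, the function (4) satisfies $g\ge0$, $g(0,1)=c$ and $\Delta g\le m$. Moreover $\Delta g=m$ wherever the boundary strategy dates.

**Proof:** The function $\beta$ has the sign of $V\phi-1$. By (U) the set $\{\beta>0\}$ is an interval, and by (B1) it contains $[y_0,y_1)$. Hence $y\mapsto\int_{y_1}^y\beta$ is first nondecreasing and then nonincreasing on $[y_1,\varepsilon]$. Its end values are $0$ and $c$, so it is nonnegative, and $g\ge0$ follows. In the same way, $y\mapsto\int_0^yt\beta(t)\,dt$ is first nonincreasing and then nondecreasing on $[0,y_0]$ and vanishes at both ends. Thus
$$\int_0^y t\beta(t)\,dt\le0\qquad(0\le y\le y_0).\tag{5}$$
The identity $g(0,1)=c$ is (B3).

If $a\ge Q$ or $b\le Q$, then $g$ is additive on the subintervals of $[a,b]$, so $\Delta g=0$. Suppose then that $a<Q<b$. Write $G(x,y)=g(Q-x,Q+y)$, and let $D(x,y)$ be the value of $\Delta g-m$ at $[a,b]$. We have $g(a,u)=0$ for $u\le Q$, and
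$$\int_Q^b g(u,b)\,du-m(Q,b)=\int_0^y t\beta(t)\,dt .$$
Splitting the integral in (3) at $Q$ therefore gives
$$\begin{aligned}D(x,y)={}&\int_0^y t\beta(t)\,dt-\int_0^x f(Q-s)\,ds\\&+\int_0^x\big[G(s,y)-G(x,y)\big]\,ds+\int_0^y\big[G(x,t)-G(x,y)\big]\,dt .\end{aligned}\tag{6}$$

First let $y\ge k(x)$. By Fubini's theorem, the last two terms of (6) are
$$\int_0^x\!\int_{k(s)}^{k(x)}\beta(t)\,dt\,ds=\int_{y_0}^{k(x)}h(t)\beta(t)\,dt$$
and
$$-\int_0^y\!\int_{\max(t,k(x))}^{y}\beta(s)\,ds\,dt=-\int_{k(x)}^y t\beta(t)\,dt .$$
Using (B1) and then (B2), we obtain
$$D(x,y)=\int_{y_0}^{k(x)}(t+h(t))\beta(t)\,dt-\int_0^xf(Q-s)\,ds=0 .$$

Next let $y_0\le y<k(x)$. Then $h(y)<x$, and $G(s,t)=0$ whenever $s\ge h(y)$ and $t\le y$. By (6) and the case just treated,
$$D(x,y)=D(h(y),y)-\int_{h(y)}^xf(Q-s)\,ds<0 .$$

Finally, if $y<y_0$, the last two terms of (6) vanish, and $D(x,y)<0$ by (5). ∎

We can now calculate the cost of our strategy.

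**Lemma 2:** The boundary strategy has $E[X+cW]=V$.

**Proof:** Let $\tau\ge1$ be the number of dates spent on one woman, and let $\pi$ be the probability that she receives and accepts a proposal. A date with $u\in(Q,Q+y_0)$ always leads to a proposal or a rejection, so $E[\tau]\le1/y_0$.

The potential is bounded. Indeed, it is at most $V$ when $a\ge Q$, and elsewhere $g$ is bounded and vanishes unless $m(a,b)\ge m(Q,Q+y_0)$. By (3) and Lemma 1, her potential minus her number of dates is a martingale up to time $\tau$, and it starts at $c$. By optional stopping, her expected final potential is $c+E[\tau]$.

Her final potential is $0$ if she is rejected. If she is proposed to, it is $V$ times the conditional probability that she accepts. Thus $V\pi=c+E[\tau]$, and in particular $\pi>0$. Successive women give independent, identically distributed trials, so Wald's identity yields
$$E[X+cW]=\frac{c+E[\tau]}{\pi}=V.\qquad∎$$

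We turn to the lower bound. Its first part is stated for a general $g$ because we will use it again.

**Lemma 3:** Let $g\ge0$ satisfy $\Delta g\le m$ and $g(0,1)\le c$. For any strategy that ends almost surely, let $S$ be the sum of the final potentials of all the women met. Then $E[S]\le E[X+cW]$. In particular, if a boundary exists, every strategy has $E[X+cW]\ge V$.

**Proof:** Count each meeting, date and proposal as a move. Let $S_n$ be the total potential of the women met after $n$ moves, where a woman who has left keeps her last potential. A meeting adds $g(0,1)\le c$ to this total. A date adds at most $1$ in conditional expectation, by (3). A proposal adds nothing. Hence $E[S_n]\le E[X+cW]$ for every $n$. As $S_n\ge0$, Fatou's lemma proves the first claim.

Now take $g$ from (4). The potential of a woman who is proposed to equals $V$ times the conditional probability, at that moment, that she accepts. The sum of these probabilities over all proposals has the same expectation as the number of accepted proposals, which is $1$. All other potentials are nonnegative, so $E[S]\ge V$. ∎

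It remains to produce a boundary. In the original problem this can be done in closed form.

**Theorem 1:** In the original Dating Problem, for every $Q\in(0,1)$, the minimum of $E[X]$ over all strategies is the unique positive root $V$ of (1). It is attained by rule (2). As $Q\to1$,
$$V=\frac1\varepsilon\Big(L+2\ln L+2-\ln7+O\Big(\frac{\ln L}{L}\Big)\Big).\tag{7}$$

**Proof:** For $\lambda\ge1$, the function $(1+t+\lambda t^2)e^{-t}$ has derivative $t(2\lambda-1-\lambda t)e^{-t}$. On $[0,\infty)$ it starts at $1>7e^{-2}$, rises, and then falls to $0$. So it takes the value $7e^{-2}$ exactly once. This happens at $t=2$ if $\lambda=1$, and at some $t>2$ if $\lambda>1$. Taking $\lambda=1/\varepsilon$ shows that (1) has a unique positive root, and that $\varepsilon V>2$. Taking $\lambda=1$ shows that
$$1+t+t^2>7e^{t-2}\qquad(0\le t<2).\tag{8}$$

Here $\beta(y)=V-1/y$. Put $y_0=2/V$ and $y_1=\varepsilon$. Then $y_0<y_1$, and (B1) and (B3) hold. Define
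$$P(y)=\frac{7e^{Vy-2}-1-Vy}{V^2},\qquad h(y)=\frac{P(y)}y-y .$$
We have $P'=VP+y$ and $P(y_0)=y_0^2$. It follows that $h(y_0)=0$, and that
$$h'(y)=\frac{P(y)}{y}\Big(V-\frac1y\Big)=(y+h(y))\beta(y)>0\qquad(y\ge y_0).$$
Equation (1) says that $P(\varepsilon)=\varepsilon$, that is, $h(\varepsilon)=Q$. So (B2) holds, and by Lemmas 2 and 3 the boundary strategy is optimal and costs $V$.

For $y\ge y_0$, inequality (2) says $x\le h(y)$, which is the same as $y\ge k(x)$. For $y<y_0$ it fails, by (8). Thus rule (2) is the boundary strategy.

Finally, put $z=\varepsilon V>2$. Taking logarithms in (1) gives
$$z=L+2\ln z+2-\ln7+O(\varepsilon).$$
Hence $z=L+O(\ln L)$, so $\ln z=\ln L+O(\ln L/L)$, and (7) follows. ∎

We can compare this with the two-threshold strategy. Under that strategy, each date with a woman of quality $q$ leads to a proposal with probability $(q-Q)^+$ and to a rejection with probability $(Q+d-q)^+$. Integrating over $q$, a woman takes $\ln\frac{Q+d}d+1+\ln\frac\varepsilon d$ dates on average and is proposed to with probability $\varepsilon-d/2$. The expected total number of dates is therefore
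$$T(d)=\frac{1+\ln\big(\varepsilon(Q+d)/d^2\big)}{\varepsilon-d/2}.\tag{9}$$
The formula in [6] has $2$ in place of the $1$ in the numerator. It exceeds (9) by exactly $E[W]$, so it gives the cost of that strategy when $c=1$. This does not affect the asymptotic bound of [6].

Write $d=\theta\varepsilon$. For $Q\ge1/e$ the numerator of (9) is at least $L$, so
$$\varepsilon T(d)\ge1+L+\ln Q+2\ln(1/\theta)+\theta L/2 .$$
The right side is least at $\theta=4/L$, where the two sides differ by $o(1)$ as $Q\to1$. Hence
$$\min_dT(d)=\frac1\varepsilon\big(L+2\ln L+3-\ln16+o(1)\big).\tag{10}$$
With its best margin, the strategy of Standley and Roytman thus matches the first two terms of (7), which is more than they conjectured. It exceeds the optimum by $(\ln(7e/16)+o(1))/\varepsilon$ dates, where $\ln(7e/16)\approx0.173$.

We next allow refusals and pre-screening.

**Theorem 2:** In the extended problem, under (U), a boundary exists. The boundary strategy is optimal, and the minimum of $E[X+cW]$ is $V$.

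Suppose further that $f$, $\alpha$ and $c$ are fixed, that (U) holds for all $Q$ near $1$, and that $\varepsilon\max_{[Q,1]}\alpha=O(\int_Q^1\alpha)$ as $Q\to1$. Then
$$V\sim\frac{L}{\int_Q^1\alpha(q)\,dq}.\tag{11}$$

**Proof:** By Lemmas 2 and 3, the first part needs only the existence of a boundary. We vary $y_0$ and use the intermediate value theorem. Let $C=\max f$, and extend $f$ by the constant $f(0)$ to the left of $0$. Put
$$\bar\phi(y)=\frac{\int_0^y\phi(t)f(Q+t)\,dt}{\int_0^yf(Q+t)\,dt}.$$
Then $\phi>\bar\phi$ on $(0,y^*]$. Let $\hat y$ be the first point of $(0,\varepsilon]$ at which $\phi=\bar\phi$, or $\varepsilon$ if there is none.

For $y_0\in(0,\hat y)$, set $V=1/\bar\phi(y_0)$. This gives $\int_0^{y_0}y\beta(y)\,dy=0$ and $\beta(y_0)>0$. Let $y_2>y_0$ be the right endpoint of the interval $\{\beta>0\}$. The function $B(y)=\int_{y_0}^y\beta$ is strictly increasing on $[y_0,y_2]$, and its maximum over $[y_0,\varepsilon]$ is at $y_2$. So there is a unique $y_1\in[y_0,y_2]$ with
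$$B(y_1)=\max(B(\varepsilon)-c,\,0).$$
Solve the differential equation in (B2) on $[y_0,y_2]$, starting from $h(y_0)=0$. In the unknown $H=\int_0^hf(Q-s)\,ds$ it reads $H'=(y+h)\beta$, and $h$ is a Lipschitz function of $H\ge0$. Hence the solution exists, is unique and nondecreasing, and depends continuously on $y_0$. By the strict monotonicity in (U), $y_2$ is continuous in $y_0$. So is $y_1$, being the unique solution of its defining equation. Thus $h(y_1)$ is a continuous function of $y_0$.

As $y_0\uparrow\hat y$, the number $V$ stays bounded and $y_2\to\hat y$. The latter is clear if $\hat y=\varepsilon$, and otherwise holds because $\hat y>y^*$ and $1/V\to\phi(\hat y)$. Therefore $h(y_1)\to0$.

As $y_0\downarrow0$, we have $V\ge1/y_0\to\infty$, since $\bar\phi(y_0)\le y_0$. On the one hand,
$$B(y_1)\ge B(\varepsilon)-c\ge V\int_{Q+y_0}^1\alpha f-C\ln V-c,$$
which grows linearly in $V$. On the other hand,
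$$B(y_1)=\int_{y_0}^{y_1}\frac{f(Q-h)\,h'}{y+h}\,dy\le C\ln\Big(1+\frac{h(y_1)}{y_0}\Big)\le C\ln\big(1+Vh(y_1)\big).$$
Therefore $h(y_1)\to\infty$.

It follows that $h(y_1)=Q$ for some $y_0$. For this choice $y_1>y_0$, so $B(y_1)>0$ and hence $B(y_1)=B(\varepsilon)-c$. This is (B3), and we have a boundary.

To prove (11), put
$$Z=V\int_Q^1\alpha f,\qquad\Lambda=V\varepsilon\max_{[Q,1]}\alpha .$$
By assumption $\Lambda=O(Z)$. From $1=V\bar\phi(y_0)\le\Lambda y_0/\varepsilon$ we get $1<\varepsilon/y_0\le\Lambda$. By (B2) and (B3),
$$\int_{y_0}^\varepsilon\beta(y)\,dy=c+\int_0^Q\frac{f(Q-x)}{x+k(x)}\,dx .\tag{12}$$
Since $y_0\le k\le\varepsilon$, replacing $k(x)$ by $\varepsilon$ changes the last integral by at most $C\ln\Lambda$. It then becomes $\int_0^Qf(q)(1-q)^{-1}dq\sim f(1)L$.

The left side of (12) equals
$$Z-V\int_0^{y_0}\alpha(Q+y)f(Q+y)\,dy+O(\ln\Lambda).$$
Split the middle term at $\eta=\varepsilon/\sqrt\Lambda$. The part with $y\le\eta$ is at most $C\Lambda\eta/\varepsilon=C\sqrt\Lambda$. By (B1), the rest is at most
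$$\frac V\eta\int_0^{y_0}y\,\alpha(Q+y)f(Q+y)\,dy=\frac1\eta\int_0^{y_0}f(Q+y)\,dy\le C\sqrt\Lambda .$$
Thus $Z+O(\sqrt Z)=(1+o(1))f(1)L$, so $Z\sim f(1)L$. By the continuity of $f$ we also have $Z\sim Vf(1)\int_Q^1\alpha$, and (11) follows. ∎

For example, if a woman of quality $q$ accepts with probability $(1-q)^\gamma$, the optimal cost is asymptotic to $(\gamma+1)\varepsilon^{-\gamma-1}L$. The density $f$ does not appear in (11). So pre-screening that produces a fixed continuous positive density does not change the leading term.

One might suspect that the logarithm is the price of certainty. Our last theorem shows that it remains when certainty is not required.

**Theorem 3:** In the original Dating Problem, let the man propose to any woman at any time. For every strategy with $E[X]<\infty$, the quality $q$ of the chosen woman has a density $\rho$ satisfying
$$\rho(w)\ln\rho(w)\le E[X]\qquad(0<w<1).$$
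Consider either of the following requirements:

- $\Pr[q\ge Q]\ge p$, where $\varepsilon<p\le1$; in this case put $r=p/\varepsilon$.
- $E[q]\ge Q$, where $Q>1/2$; in this case put $r=1/(2\varepsilon)$.

The least expected number of dates needed to meet it is at least $r\ln r$, and is $(1+o(1))\,r\ln r$ as $r\to\infty$.

**Proof:** Fix $w$. Let $g(a,b)=\ln\frac1{b-a}$ if $a<w<b$, and $g(a,b)=0$ otherwise. Then $g\ge0$ and $g(0,1)=0$. If $w\notin(a,b)$, then $\Delta g=0$. If $w\in(a,b)$, put $\theta=(w-a)/(b-a)$. Then
$$\frac{\Delta g(a,b)}{b-a}=\int_\theta^1\ln\frac1t\,dt+\int_{1-\theta}^1\ln\frac1t\,dt=1+\theta\ln\theta+(1-\theta)\ln(1-\theta)\le1 .$$
So the first part of Lemma 3 applies; its proof did not use the restriction on proposals.

Let $[a,b]$ be the final interval of the chosen woman, and let $Y=\mathbf 1\{a<w<b\}/(b-a)$. Her quality is conditionally uniform on $[a,b]$, so $\rho(w)=E[Y]$ defines a density for it. Her potential is $Y\ln Y$, with $0\ln0=0$. By Jensen's inequality and Lemma 3,
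$$\rho(w)\ln\rho(w)\le E[Y\ln Y]\le E[X].$$

If $\rho\le R$ everywhere, then $\Pr[q\ge Q]\le R\varepsilon$ and $E[1-q]\ge1/(2R)$. Either requirement therefore forces $\sup\rho\ge r$, and so $E[X]\ge r\ln r$.

For the upper bound, use the best two-threshold strategy for the target $1-1/r$. By (10) it takes $(1+o(1))\,r\ln r$ dates in expectation. Its probability of proposing to a woman is nondecreasing in her quality. So the chosen quality has a nondecreasing density on $[1-1/r,1]$, and stochastically dominates the uniform distribution there. That distribution meets the requirement in each case. ∎

## Data

The table gives rounded numerical values for uniform qualities and no refusals. They come from the formulas above and from [6], and no proof depends on them.

For $c=0$, the optimum is the root of (1), and the two-threshold value is the minimum of (9). For $c=1$, the formula for $h$ in the proof of Theorem 1 still applies, and (B2) and (B3) become
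$$1+Vy_1+V^2y_1(Q+y_1)=7e^{Vy_1-2},\qquad V(\varepsilon-y_1)-\ln(\varepsilon/y_1)=1 .$$
The last column is the optimized analytic value reported in [6].

| $Q$ | Optimum, $c=0$ | Two thresholds, $c=0$ | Optimum, $c=1$ | Two thresholds, $c=1$ |
|---|---|---|---|---|
| 0.7 | 14.08 | 14.38 | 19.19 | 19.51 |
| 0.8 | 24.42 | 25.07 | 31.82 | 32.47 |
| 0.9 | 59.39 | 61.15 | 73.44 | 75.15 |
| 0.95 | 138.6 | 142.6 | 165.5 | 169.4 |
| 0.975 | 314.9 | 323.3 | 367.0 | 375.1 |
| 0.995 | 1989.5 | 2031.9 | 2236.2 | 2277.5 |

## Merits, Limitations, and Open Problems

Theorem 1 leaves no gap between the upper and lower bounds for any target. The optimal strategy is also easy to run. After solving (1) once, the man needs only the two endpoints of the current woman's interval, and he gains nothing from the freedom to return to earlier women.

The exact solution relies on the uniform noise, which turns each date into a comparison with a random point. With Gaussian noise, as suggested in [6], the man's knowledge is no longer an interval and our potential does not apply. Theorem 2 relies on (U), without which the set where $\beta$ is positive may have several components. It also assumes that proposals are free and are made only to women known to meet the target.

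Theorem 3 gives only the leading term when certainty is dropped. An exact answer would have to locate a curve for proposing as well as one for rejecting, and we leave this open. Another open problem is to maximize the probability of finding a woman who certainly meets the target within a fixed number of dates.
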